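# Envy-freeness and maximum Nash welfare for binary goods and money that only some agents want

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of mixed divisible and indivisible goods to agents with additive valuations that are binary over the indivisible goods. A maximum Nash welfare (MNW) allocation is known to be envy-free up to any good for mixed goods (EFXM) if the divisible goods are homogeneous and binary, or if they are money. We ask what happens when homogeneous binary divisible goods are combined with *currencies*: homogeneous divisible goods of arbitrary size, each valued equally by some agents and at zero by the others. A *domain* prescribes which sets of agents may desire each of these two kinds of divisible goods, and we give three complete classifications of domains. Every instance of a domain has an EFXM and Pareto optimal allocation if and only if some agent desires all the permitted currencies. In this case we find such an allocation in polynomial time, whereas deciding existence is NP-hard in general. MNW allocations are EFXM throughout a domain if and only if it satisfies a strictly stronger nestedness condition. Finally, we determine the domains in which MNW, leximin, and the minimization of every symmetric strictly convex function select the same allocations.

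## 1 Introduction

Envy-freeness and efficiency are two basic goals of fair allocation. For additive valuations, maximizing the Nash welfare serves both. An MNW allocation is Pareto optimal (PO). It is envy-free for divisible goods, and envy-free up to one good for indivisible goods [7]. If the indivisible goods have binary values, it is even envy-free up to any good (EFX) [1].

For a mixture of the two kinds of goods, Bei et al. [5] proposed *envy-freeness for mixed goods* (EFM). It forbids envy toward an agent who holds any divisible good, and tolerates envy up to one good toward the others. They proved that EFM allocations always exist, but that all of them may fail to be PO.

Nishimura and Sumita [18] found two settings with binary indivisible goods in which this conflict disappears. In the first, every divisible good is homogeneous and worth 0 or 1 to each agent. In the second, all agents value the divisible goods identically, as with money. In both, MNW allocations satisfy EFXM, the "up to any good" strengthening of EFM. In the second, they also coincide with the leximin allocations and with the minimizers of any symmetric strictly convex function.

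These two settings make opposite restrictions. The first fixes the size of a divisible good and lets any set of agents desire it. The second allows any size and requires that everyone desire it. Neither covers a voucher that only some agents can spend, or a task of irregular length that only some workers can perform. We call such a good a *currency*, and ask:

> Which currencies can be mixed with binary goods without losing each of these guarantees?

### 1.1 Our contribution

Indivisible goods are binary throughout. A homogeneous binary divisible good is called a *unit good*. The *type* of a good is the set of agents who desire it. For families $\mathcal S$ and $\mathcal F$ of nonempty subsets of the agent set $N$, the *domain* $(\mathcal S,\mathcal F)$ consists of all instances whose unit goods have types in $\mathcal S$ and whose currencies have types in $\mathcal F$. The two settings of [18] correspond to $\mathcal F=\emptyset$ and to $(\mathcal S,\mathcal F)=(\emptyset,\{N\})$. We answer the question for every domain.

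**(i) Existence of EFXM and PO allocations.** Our main result is that every instance of a domain has an EFXM and PO allocation if and only if some agent belongs to all members of $\mathcal F$ (Theorem 3). In this case we compute one in polynomial time, although computing an MNW allocation is NP-hard even without currencies [12]. In particular, any single currency can be added to arbitrary binary goods. Without a common agent, deciding existence is NP-hard (Corollary 2).

**(ii) Envy-freeness of MNW allocations.** MNW allocations are EFXM throughout a domain if and only if $\mathcal F$ is a chain and every $F\in\mathcal F$ and $S\in\mathcal S$ satisfy $F\subseteq S$ or $|S\setminus F|\le1$ (Theorem 2). The same condition governs leximin and each symmetric strictly convex objective. This theorem contains the two results of [18] mentioned above, and shows that none of these rules can establish (i).

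**(iii) Equivalence of the welfare criteria.** We determine the domains in which MNW, leximin, and all symmetric strictly convex objectives select the same allocations (Theorem 1).

Table 1 collects the conditions. A type is *proper* if it is neither a singleton nor $N$.

*Table 1: Necessary and sufficient conditions on a domain with $n$ agents.*

| Guarantee in every instance | Condition |
|---|---|
| An EFXM and PO allocation exists | The members of $\mathcal F$ have a common agent |
| MNW implies EFXM | $\mathcal F$ is a chain, and $F\subseteq S$ or $\lvert S\setminus F\rvert\le1$ for all $F\in\mathcal F$, $S\in\mathcal S$ |
| The welfare criteria coincide | No type in $\mathcal S\cup\mathcal F$ is proper; or $\mathcal F\subseteq\{N\}$ and, if $n\ge4$, the proper types in $\mathcal S$ are disjoint pairs |

### 1.2 Related work

Liu et al. [15] survey the fair allocation of mixed goods. For binary indivisible goods and unit goods, Kawase et al. [12] described the structure of the minimizers of symmetric strictly convex functions, and showed that the minimizers depend on the function. For binary indivisible goods and money, Li et al. [14] gave a truthful mechanism, based on water-filling, whose output is MNW, leximin, and EFM. When efficiency is not required, EFM allocations exist even in the presence of indivisible chores [2]. Requiring efficiency calls for some restriction on valuations, because EFX and PO can conflict already for positive additive valuations over indivisible goods [16].

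For a single kind of binary goods, the welfare criteria coincide because base polyhedra, and the integer points of integral base polyhedra, have least majorized elements [6, 9, 10, 20]. Schoot Uiterkamp [19] proved converses for convex sets and for hole-free integer sets. The set of utility vectors for mixed goods is in general of neither form.

Our algorithm uses several known ideas. It removes bottleneck sets of agents, as in [10] and in the cake-cutting mechanism of Chen et al. [8]. It also uses transfer paths [4] and priorities among equally good allocations of indivisible goods [3, 11]. The additional ingredient is a way to hold selected agents at an integer utility while ensuring that they envy nobody later and that nothing is wasted.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of agents, $M$ a set of $m$ indivisible goods, and $C$ a finite set of homogeneous divisible goods. Each good $e$ has a size $s(e)>0$ and a nonempty *type*, whose members are said to *desire* $e$. Indivisible goods have size 1. Each divisible good is either a *unit good*, of size 1, or a *currency*, of arbitrary positive size. Sizes are rational in computational statements. We write $s(Y)$ for the total size of a set $Y$ of goods.

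An allocation $A$ partitions $M$ into $M_1,\dots,M_n$ and divides every divisible good completely. The bundle of agent $i$ is $A_i=M_i\cup C_i$, where $C_i$ consists of the positive amounts of divisible goods that she holds. Her value $u_i$ for a bundle is the total amount of goods in it that she desires. The *utility vector* $z=z(A)$ is given by $z_i=u_i(A_i)$, and $z(Z)=\sum_{i\in Z}z_i$.

An allocation is *PO* if no other allocation raises some utility without lowering another. In our model, this holds exactly when agents hold only goods that they desire. Hence the PO allocations are those of maximum total utility, and they satisfy
$$u_i(A_j)\le z_j\qquad(i,j\in N).\tag{1}$$

**Definition 1** ([5, 18]). An allocation is *EFM* if, whenever $u_i(A_i)<u_i(A_j)$, we have $C_j=\emptyset$ and $u_i(A_i)\ge u_i(A_j\setminus\{g\})$ for some $g\in M_j$. It is *EFXM* if the same holds with "every $g\in M_j$" in place of "some $g\in M_j$".

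**Definition 2.** Let $\mathcal S$ and $\mathcal F$ be families of nonempty subsets of $N$. The *domain* $(\mathcal S,\mathcal F)$ is the set of instances in which all unit goods have types in $\mathcal S$ and all currencies have types in $\mathcal F$. The numbers of goods, the sizes of currencies, and the types of indivisible goods are unrestricted.

An *MNW* allocation maximizes first the number of positive utilities and then their product. A *leximin* allocation lexicographically maximizes the increasingly sorted utility vector. For a symmetric strictly convex function $\Phi\colon\mathbb R^n\to\mathbb R$, a *$\Phi$-fair* allocation minimizes $\Phi(z)$ over PO allocations [12]. All three exist because the set of utility vectors is compact.

We treat these criteria together through majorization. For vectors $z,z'$ with equal sums, write $z\preceq z'$ if $\sum_i\varphi(z_i)\le\sum_i\varphi(z'_i)$ for every convex $\varphi\colon\mathbb R\to\mathbb R$. Write $z\prec z'$ if, in addition, $z$ is not a permutation of $z'$. We use two standard facts [17].

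- We have $z\preceq z'$ if and only if $G_z(t)\le G_{z'}(t)$ for all $t$, where $G_z(t)=\sum_i\max\{t-z_i,0\}$.
- If $z\prec z'$, then a permutation of $z$ arises from $z'$ by a nonempty finite sequence of transfers. Each transfer moves, from a larger entry to a smaller one, a positive amount less than their difference.

A PO allocation $A$ is *balanced* if no PO allocation $A'$ has $z(A')\prec z(A)$. It is *least majorized* if $z(A)\preceq z(A')$ for every PO allocation $A'$.

**Lemma 1.** *All MNW, leximin, and $\Phi$-fair allocations are balanced. Every balanced allocation has the following properties.*

- **(B1)** *If $i$ desires a divisible good of which $j$ holds a part, then $z_j\le z_i$. In particular, all holders of a divisible good have the same utility.*
- **(B2)** *If $i$ desires a good in $M_j$, then $z_j\le z_i+1$.*

*Proof.* All three kinds of allocations are PO, and each transfer as above strictly improves each criterion. If (B1) or (B2) fails, then moving a small amount of the divisible good, or the indivisible good, from $j$ to $i$ is such a transfer. ∎

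Our counterexamples involve a few named agents and goods of total size at most 6. We *pad* such an example by adding, for every other agent, seven indivisible goods that only she desires. Every divisible good will be desired by a named agent. Hence, by (B1), the other agents hold no divisible goods in a balanced allocation.

Our first classification is proved in Appendix A.

**Theorem 1.** *The following are equivalent for a domain $(\mathcal S,\mathcal F)$.*

1. *In every instance and for every symmetric strictly convex $\Phi$, the MNW, leximin, and $\Phi$-fair allocations coincide.*
2. *Every instance has a least majorized allocation.*
3. *At least one of the following holds:*
   - *(a) $\mathcal S\cup\mathcal F$ contains no proper type;*
   - *(b) $\mathcal F\subseteq\{N\}$, and either $n\le3$ or the proper types in $\mathcal S$ are pairwise disjoint sets of size two.*

## 3 The nested currencies

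In this section, we identify the domains in which the welfare criteria imply EFXM. We call a domain $(\mathcal S,\mathcal F)$ *nested* if

- **(N1)** any two members of $\mathcal F$ are comparable by inclusion, and
- **(N2)** every $F\in\mathcal F$ and $S\in\mathcal S$ satisfy $F\subseteq S$ or $|S\setminus F|\le1$.

**Theorem 2.** *In a nested domain, every balanced allocation is EFXM, and hence so is every MNW, leximin, or $\Phi$-fair allocation. Conversely, a domain that is not nested contains an instance in which no MNW allocation is EFM. The converse also holds for leximin, and for $\Phi$-fairness with any fixed symmetric strictly convex $\Phi$.*

The difficult case is envy toward an agent whose divisible goods the envious agent does not desire. Moving one indivisible good need not improve the allocation in that case. We show that it does once the divisible goods are redistributed.

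*Proof.* Let $A$ be a balanced allocation in a nested domain, and suppose that $i$ envies $j$. By (1), $z_i<z_j$, so (B1) gives $u_i(C_j)=0$. Thus $i$ desires some $g\in M_j$, and (B2) gives $z_j\le z_i+1$. If $C_j=\emptyset$, then $u_i(A_j\setminus\{g'\})\le z_j-1\le z_i$ for every $g'\in M_j$, as required.

Suppose that $C_j\ne\emptyset$. Put $k=|M_j|$, $\alpha=z_i$, and $\beta=z_j$. Then
$$k-1<\alpha<k<\beta<k+1.$$
Let $P$ and $Q$ be the sets of agents with utility $\alpha$ and $\beta$, respectively, and let $W=P\cup Q$. Let $C_P$ and $C_Q$ be the sets of divisible goods with a holder in $P$ and in $Q$. By (B1), these goods are held entirely by $P$ and by $Q$, respectively, and nobody in $P$ desires a good in $C_Q$. For $Z\subseteq W$, let $\eta(Z)$ be the amount of divisible goods that is held by $W\setminus Z$ and desired by someone in $Z$.

**Claim.** *If $j\in Z\subseteq W\setminus\{i\}$, then*
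$$\eta(Z)+(\beta-\alpha)|Z\cap Q|>1,\tag{2}$$
$$\eta(Z)+(\beta-\alpha)|P\setminus Z|>1.\tag{3}$$

We first prove (2).

*Case 1: nobody in $Z$ desires a currency in $C_Q$.* Take the indivisible goods held by $Z\cap Q$, together with the goods in $C_Q$ desired by someone in $Z\cap Q$. Their total size is an integer and is at least $\beta|Z\cap Q|>k|Z\cap Q|$. It is therefore at least $k|Z\cap Q|+1$. The part not held by $Z\cap Q$ is held by $Q\setminus Z$, so $\eta(Z)\ge1-(\beta-k)|Z\cap Q|$. Since $k>\alpha$, (2) follows.

*Case 2: some currency in $C_Q$ has a type $F$ that meets $Z$.* Then $F\cap P=\emptyset$. Let $c$ be a divisible good of which $i$ holds a part and which nobody in $Z$ desires, and let $S$ be its type. We have $F\not\subseteq S$ and $i\in S\setminus F$. By (N1), $c$ is a unit good, and by (N2), $S\cap P=\{i\}$. Thus $i$ holds all of $c$. Consequently, deleting from $A_i$ the divisible goods desired in $Z$ leaves an integer amount, which is at most $k-1$. This gives $\eta(Z)\ge\alpha-k+1$. Since $\beta>k$, (2) follows.

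We next prove (3).

*Case 1: every currency in $C_P$ is desired by someone in $Z$.* Take the indivisible goods held by $P\setminus Z$, together with the goods in $C_P$ that nobody in $Z$ desires. Their total size is an integer and is at most $\alpha|P\setminus Z|<k|P\setminus Z|$. It is therefore at most $k|P\setminus Z|-1$. Everything else held by $P\setminus Z$ counts toward $\eta(Z)$, so $\eta(Z)\ge1-(k-\alpha)|P\setminus Z|$. Since $\beta>k$, (3) follows.

*Case 2: some currency in $C_P$ has a type $F$ disjoint from $Z$.* Let $c$ be a divisible good of which $j$ holds a part, and let $S$ be its type. Since $F$ meets $P$ and $S$ does not, $F\not\subseteq S$. Also $j\in S\setminus F$. By (N1) and (N2), $c$ is a unit good and $S\cap Z=\{j\}$. Agent $j$ holds at most $\beta-k$ of $c$, and $Q\setminus Z$ holds the rest. Hence $\eta(Z)\ge k+1-\beta$. Since $k>\alpha$, (3) follows. This proves the claim.

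Now move $g$ from $j$ to $i$. Then redistribute $C_P\cup C_Q$ among the agents in $W$ who desire these goods, so as to minimize the sum of squared utilities. Let $z'$ be the resulting utility vector. A set $Z\subseteq W$ that receives all goods of $C_P\cup C_Q$ desired by its members has total utility
$$h(Z)=z(Z)+\eta(Z)+|Z\cap\{i\}|-|Z\cap\{j\}|.$$
For every $Z\subseteq W$ we have
$$h(Z)\ge\alpha|Z|\quad\text{and}\quad z(W)-h(Z)\le\beta|W\setminus Z|,\tag{4}$$
and the first inequality is strict if $Z$ meets $Q$. Indeed, this is the claim if $j\in Z$ and $i\notin Z$, and otherwise it follows from $h(Z)\ge z(Z)$.

By optimality of the redistribution, $z'(Z)=h(Z)$ for every set of the form $Z=\{a\in W:z'_a\le t\}$. Apply (4) to the set of poorest agents in $W$ and to the complement of the set of richest agents in $W$. This yields $\alpha\le z'_a\le\beta$ for all $a\in W$.

Suppose that all these values lie in $\{\alpha,\beta\}$. Since $z'(W)=z(W)$, the set $Z=\{a\in W:z'_a=\alpha\}$ has $|P|$ members. Strictness in (4) forces $Z=P$, which contradicts $h(P)\ge z(P)+1$. Hence some value lies strictly between $\alpha$ and $\beta$. Bounding a convex function on $[\alpha,\beta]$ by its chord now gives $z'\prec z$. This contradicts the assumption that $A$ is balanced, so $A$ is EFXM.

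The converse follows from the next two examples. ∎

**Example 1** (failure of (N1); compare the two-agent example in [5]). Let $F,F'\in\mathcal F$, $i\in F\setminus F'$, and $j\in F'\setminus F$. Take currencies of types $F$ and $F'$, each of size $1/2$, and an indivisible good of type $\{i,j\}$. Pad the instance. In a balanced allocation, each of $i$ and $j$ holds one currency, and the one who also holds the indivisible good is envied. Thus no balanced allocation is EFM.

**Example 2** (failure of (N2)). Let $F\in\mathcal F$, $S\in\mathcal S$, and $j\in F\setminus S$, and let $i,i'\in S\setminus F$ be distinct. Take a currency of type $F$ and size $\varepsilon\le1/4$, a unit good of type $S$, and an indivisible good of type $\{i,j\}$. Pad the instance. In a balanced allocation, $(z_j,z_i,z_{i'})$ is
$$(1+\varepsilon,\tfrac12,\tfrac12)\quad\text{or}\quad(\varepsilon,1,1).$$
Both MNW and leximin choose the first vector. So does any fixed $\Phi$ for small $\varepsilon$, by continuity and $(1,\frac12,\frac12)\prec(0,1,1)$. With the first vector, $i$ envies $j$, who holds the currency.

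When all types of unit goods are allowed, applying (N2) to $S=N\setminus F$ for $F\ne N$ gives the following.

**Corollary 1.** *Let $\mathcal S$ consist of all nonempty subsets of $N$. MNW allocations are EFXM throughout $(\mathcal S,\mathcal F)$ if and only if $\mathcal F\subseteq\{N,N\setminus\{a\}\}$ for some agent $a$.*

## 4 The general currencies

We now drop the requirement that the allocation optimize a welfare criterion.

**Theorem 3.** *The following are equivalent for a domain $(\mathcal S,\mathcal F)$.*

1. *Every instance has an EFXM and PO allocation.*
2. *Every instance has an EFM and PO allocation.*
3. *Some agent belongs to every member of $\mathcal F$.*

*Moreover, an EFXM and PO allocation can be computed in polynomial time for every instance in which some agent desires all the currencies.*

Such an allocation may have to be unbalanced. Consider Example 1 with $N=\{i,j,r\}$, $F=\{i,r\}$, and $F'=\{j,r\}$. In every EFM and PO allocation, whichever of $i$ and $j$ holds the indivisible good must leave her currency to $r$, who is by far the richest agent.

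### 4.1 Nonexistence and hardness

**Lemma 2.** *Let $F_1,\dots,F_p\subseteq N$ be nonempty, and let $1\le d\le n$. Consider $n-d$ indivisible goods of type $N$ and, for each $t$, a currency of type $F_t$ and size $1/(p+1)$. An EFM and PO allocation exists if and only if some set of $d$ agents meets every $F_t$. The same holds for EFXM.*

*Proof.* Take an EFM and PO allocation. Some agent has no indivisible good, and hence has utility below 1. By EFM, nobody holds two indivisible goods, and those who hold one hold no currency. Thus exactly $d$ agents have no indivisible good, and they hold all the currencies. By PO, they meet every $F_t$.

Conversely, let $H$ be such a set of $d$ agents. Give one indivisible good to each agent outside $H$, and split each currency equally among the members of $H$ who desire it. No member of $H$ is envied, and every other bundle is a single indivisible good. The allocation is EFXM and PO. ∎

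Taking the sets $F_t$ to be the edges of a graph gives a reduction from Vertex Cover.

**Corollary 2.** *Deciding whether an EFM and PO allocation exists is NP-hard, even if there are no unit goods, all agents desire all indivisible goods, and each currency is desired by two agents. The same holds for EFXM.*

### 4.2 Computation of EFXM and PO allocations

We record claims on divisible goods by *slots*. A slot $\sigma$ has capacity 1 and accepts a set $\Gamma(\sigma)$ of divisible goods. Put $\Gamma(X)=\bigcup_{\sigma\in X}\Gamma(\sigma)$. A set $X$ of slots is *fillable from* a set $Y$ of goods if part of $Y$ can be distributed so that every slot in $X$ is full. The set $Y$ *fits into* $X$ if all of $Y$ can be distributed among the slots in $X$. In both cases, slots receive only goods that they accept.

We use three standard facts about flows.

- **(F1)** $X$ is fillable from $Y$ if and only if $|Z|\le s(\Gamma(Z)\cap Y)$ for all $Z\subseteq X$.
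- **(F2)** $Y$ fits into $X$ if and only if, for all $Y'\subseteq Y$, at least $s(Y')$ slots in $X$ accept a good in $Y'$.
- **(F3)** Suppose that some goods can be distributed completely among recipients with given acceptable sets and given, possibly infinite, capacities. Then every feasible partial distribution can be turned into a complete one without lowering any recipient's total.

The first two are Hall's conditions. The third holds because augmenting paths never reduce the flow on an arc into the sink.

Let $L$ be a set of slots that accept goods from a set $C'$. A *core* of $L$ is an inclusion-minimal maximizer of $\delta(X)=|X|-s(\Gamma(X))$ over $X\subseteq L$.

**Lemma 3.** *The core $K$ of $L$ is unique, can be computed in polynomial time, and has the following properties.*

1. *$L\setminus K$ is fillable from $C'\setminus\Gamma(K)$. In particular, $K$ contains every $\sigma\in L$ with $\Gamma(\sigma)\subseteq\Gamma(K)$.*
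2. *$\Gamma(K)$ fits into $K$.*
3. *If $X\subseteq L$ and $L\setminus X$ is fillable from $C'\setminus\Gamma(X)$, then $K\subseteq X$.*

*Proof.* For $Z\subseteq L\setminus K$, the inequality $\delta(K\cup Z)\le\delta(K)$ says that $|Z|\le s(\Gamma(Z)\setminus\Gamma(K))$. This proves 1.

For $Y\subseteq\Gamma(K)$, let $Z$ be the set of slots in $K$ that accept a good in $Y$. Then $\delta(K)\ge\delta(K\setminus Z)\ge\delta(K)-|Z|+s(Y)$. This proves 2.

Under the hypothesis of 3, $s(\Gamma(K))\ge s(\Gamma(K\cap X))+|K\setminus X|$. Hence $\delta(K\cap X)\ge\delta(K)$, and minimality gives $K\subseteq X$.

Properties 1 and 3 imply uniqueness. To compute $K$, join a source to each slot with capacity 1, each slot to its acceptable goods with infinite capacity, and each good $c$ to a sink with capacity $s(c)$. The core consists of the slots on the smallest source side of a minimum cut. ∎

#### The algorithm

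Fix an agent $r$ who desires all the currencies. Phase $\ell$ of the algorithm tries to raise all remaining agents to utility $\ell$. It finds a set $D$ of agents who cannot all reach $\ell$. It then grows a set $T$ of agents who will be held at exactly $\ell$, because otherwise a member of $D\cup T$ might envy them. Agent $r$ is never held in this way, so she can take any currency that others give up.

The algorithm maintains an allocation $(M_1,\dots,M_n)$ of $M$ with $k_i=|M_i|$, a set $R$ of *active* agents, a set $C'$ of undistributed divisible goods, and a set $B$ of *pending* slots owned by inactive agents. Acceptable sets are always restricted to the current $C'$.

Initially, $R=N$, $C'=C$, and $B=\emptyset$. The initial allocation of $M$ minimizes $\sum_i k_i^2$ subject to giving every good to an agent who desires it. For $\ell=1,\dots,m$, phase $\ell$ runs as follows.

**Step 1.** For every $i\in R$ and every integer $t$ with $k_i<t\le\ell$, create a slot $(i,t)$ that is owned by $i$ and accepts the goods in $C'$ that she desires. Let $L$ consist of these slots and $B$, and let $K$ be its core. Let $D$ be the set of active agents who own a slot in $K$. Put
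$$L^\circ=L\setminus K,\qquad C^\circ=C'\setminus\Gamma(K),\qquad T=\emptyset.$$
By Lemma 3, all slots of agents in $D$ lie in $K$, and $L^\circ$ is fillable from $C^\circ$.

**Step 2.** Call $a\in T$ *extendable* if $L^\circ$, together with one extra slot accepting the goods that $a$ desires, is fillable from $C^\circ$. Repeatedly apply the first applicable rule below, until none applies.

- **(a)** If $r\in T$, let $a^*=r$. Otherwise, if $T$ has an extendable agent, let $a^*$ be one. In either case, follow parents from $a^*$ to $D$. Every agent on this path whose token is an indivisible good gives that good to her parent. Return to Step 1, where the slots of active agents are created afresh.
- **(b)** Suppose that $a\in D\cup T$ desires a good $g\in M_b$, where $b\in R\setminus(D\cup T)$ and $k_b\ge\ell$. Add $b$ to $T$ with *parent* $a$ and *token* $g$.
- **(c)** Let $a\in T$ and $b\in R\setminus(D\cup T)$ with $k_b<\ell$. Suppose that $L^\circ$ remains fillable from $C^\circ$ when slot $(b,\ell)$ is restricted to the goods that $a$ also desires. Make this restriction, and add $b$ to $T$ with parent $a$ and token $(b,\ell)$.

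**Step 3.** Distribute all of $\Gamma(K)$ among the slots in $K$ so that every slot $(i,t)\in K$ with $t<\ell$ is full, and give the contents to the owners. Among such distributions, choose one that minimizes $\sum_{i\in D}z_i^2$. Remove $D\cup T$ from $R$, and replace $C'$ by $C^\circ$. Let $B$ consist of the slots in $L^\circ$ whose owners are now inactive, keeping their restrictions.

**Final step.** After phase $m$, distribute all of $C'$ among the slots in $B$ and the active agents. Every slot in $B$ must be full, and its contents go to its owner. Every active agent must receive only goods that she desires and must have utility at least $m$. Subject to this, minimize $\sum_{i\in R}z_i^2$.

#### Analysis

**Lemma 4.** *Throughout the algorithm, the allocation of $M$ minimizes $\sum_i k_i^2$ in the above sense. In phase $\ell$, every agent in $T$ has at most $\ell$ indivisible goods. Every agent who gives or receives a good in rule (a) has $\ell-1$ or $\ell$ indivisible goods, both before and after the move.*

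*Proof.* Assume that the sum is currently minimum. Let $b\in T$ have a good as her token. Follow parents from $b$ until reaching an agent $a$ who is in $D$ or has a slot as her token. Then $k_a<\ell\le k_b$. Passing the token goods along this path would lower $k_b$ by one and raise $k_a$ by one. Minimality therefore forces $k_b=\ell$ and $k_a=\ell-1$.

The move in rule (a) consists of such passes along disjoint paths. Each pass exchanges the counts $\ell$ and $\ell-1$, so the sum remains minimum. ∎

**Lemma 5.** *Each phase executes Step 1 at most $(nm+1)^2$ times.*

*Proof.* At Step 1, let $K^-$ be the core of $L\setminus\{(r,\ell)\}$. By Lemma 3, $K^-\subseteq K$. There are at most $nm$ slots, so it suffices to show that rule (a) lexicographically decreases $(|K^-|,|K|)$.

Let $a_0\in D$ be the end of the path in rule (a), and let $\hat L$ be the set of slots in the next execution of Step 1. Agent $a_0$ receives an indivisible good, so by Lemma 4 her slot $(a_0,\ell)\in K$ disappears. The other slots of $K$ are unchanged.

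Take a filling of $L^\circ$ from $C^\circ$, including the extra slot if $a^*\ne r$. Let each agent on the path whose token is a slot hand its contents to her parent, who desires them. If $a^*\ne r$, give her the contents of the extra slot. Together with the moves of indivisible goods, every agent of $T\setminus\{r\}$ on the path gives away one unit and receives one unit that she desires. Consequently:

$(*)$ $\hat L\setminus K$ is fillable from $C^\circ$, provided that we omit $(r,\ell)$ when $a^*=r$.

*Case 1: $a^*=r$.* Since $r\notin D$, we have $(r,\ell)\notin K$, and thus $K^-=K$. By $(*)$ and Lemma 3(3), the new $K^-$ is contained in $K\setminus\{(a_0,\ell)\}$. Hence $|K^-|$ decreases.

*Case 2: $a^*\ne r$.* By $(*)$ and Lemma 3(3), the new core is contained in $K\setminus\{(a_0,\ell)\}$, so $|K|$ decreases. By Lemma 3(1) for $K^-$, the set $K\setminus(K^-\cup\{(r,\ell)\})$ is fillable from $\Gamma(K)\setminus\Gamma(K^-)$. Combined with $(*)$, this shows that $\hat L\setminus(K^-\cup\{(r,\ell)\})$ is fillable from $C'\setminus\Gamma(K^-)$. By Lemma 3(3), the new $K^-$ is contained in the old one. ∎

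The next lemma is where we use the agent $r$ and the size of unit goods.

**Lemma 6.** *The distributions required in Step 3 and in the final step exist.*

*Proof.* We show that the following hold at Step 1 of phase $\ell$, and, with $\ell=m+1$, before the final step.

- **(I1)** The set consisting of $B$ and the slots $(i,t)$ with $i\in R$ and $k_i<t<\ell$ is fillable from $C'$.
- **(I2)** If $r\notin R$, then $C'$ contains no currency.
- **(I3)** The set of goods in $C'$ that no active agent desires fits into $B$.

Given these, Step 3 is feasible by (I1), Lemma 3(2), and (F3). The final step is feasible by (I1), (I3), and (F3), where active agents have infinite capacity.

The three statements hold initially, and rule (a) preserves them by Lemma 4. Consider Step 3. It establishes (I1) for the next phase because $L^\circ$ is fillable from $C^\circ$. Since rule (a) does not apply, $r\notin T$. If $r\in D$, then all remaining currencies lie in $\Gamma(K)$. Thus (I2) is preserved.

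Suppose that (I3) fails after Step 3. By (I2) and the choice of $r$, the goods that no active agent desires are unit goods. By (F2), there is an inclusion-minimal set $Y$ of these goods with $|Y|>|X|$, where $X$ is the set of slots in the new $B$ that accept a good in $Y$. No other slot of $L^\circ$ accepts a good in $Y$. For any $y\in Y$, minimality implies that $Y\setminus\{y\}$ fits into $X$. Since $|X|\le|Y|-1$, it fills $X$.

If some $a\in T$ desires a good $y\in Y$, then fill $X$ with $Y\setminus\{y\}$ and an extra slot with $y$. The slots in $L^\circ\setminus X$ keep their contents from any filling of $L^\circ$. Thus $a$ is extendable, contradicting the end of Step 2.

Hence nobody in $T$ desires a good in $Y$. Nor does anybody in $D$, because $Y\subseteq C^\circ$. By (I3) before Step 3, the set $Y$ fits into the old $B$. The slots used for this accept goods in $C^\circ$, so they are outside $K$ and belong to $X$. This contradicts $|Y|>|X|$. ∎

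*Proof of Theorem 3.* Statement 1 implies statement 2. Statement 2 implies statement 3 by Lemma 2, applied to all members of $\mathcal F$ with $d=1$. It remains to verify the algorithm.

The initial allocation is a minimum convex-cost flow, and each fillability test is a maximum flow computation. Step 3 and the final step are convex quadratic programs, which are solvable in polynomial time [13]. Rules (b) and (c) are applied at most $n$ times after each execution of Step 1. By Lemmas 5 and 6, the algorithm outputs a complete allocation in polynomial time. Agents receive only goods that they desire, so the allocation is PO.

Let $p(i)$ be the phase in which $i$ becomes inactive, with $p(i)=m+1$ if she never does. Every pending slot is eventually filled. Hence the final utilities satisfy:

- $\ell-1\le z_i\le\ell$ if $i$ is in $D$ at the end of phase $\ell$;
- $z_i=\ell$ if $i$ is in $T$ at the end of phase $\ell$, by Lemma 4;
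- $z_i\ge m$ if $p(i)=m+1$.

Suppose that $i$ envies $j$. By (1), $z_i<z_j$, and thus $p(i)\le p(j)$. Put $\ell=p(i)$. When $\ell\le m$, the sets $D,T,L^\circ,C^\circ$ below are those at the end of phase $\ell$.

*Case 1: $p(i)=p(j)=m+1$.* If $u_i(C_j)>0$, then a small transfer from $j$ to $i$ improves the final step. Thus $u_i(A_j)=u_i(M_j)\le m\le z_i$, a contradiction.

*Case 2: $p(i)=p(j)\le m$.* Since $z_i<z_j\le\ell$, we have $i\in D$. We claim that $u_i(C_j)=0$. If $j\in D$, a small transfer would otherwise improve Step 3. If $j\in T$, her divisible goods come from $C^\circ$, of which $i$ desires none. Hence $|M_j|>z_i\ge\ell-1$, which forces $|M_j|=\ell=z_j$ and $C_j=\emptyset$. Removing any good from $M_j$ leaves a value of at most $\ell-1\le z_i$. The EFXM condition therefore holds.

*Case 3: $p(i)<p(j)$.* Let $H$ be the set of agents who remain active after phase $\ell$ and hold at least $\ell$ indivisible goods at that time. By Lemma 4, later phases move indivisible goods only within $H$. Since rule (b) does not apply at the end of phase $\ell$, agent $i$ desires none of the indivisible goods held by $H$. Whether or not $j\in H$, the final allocation therefore satisfies
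$$u_i(M_j)\le\ell-1.$$
The divisible goods of $j$ come from $C^\circ$. If $i\in D$, then $u_i(C_j)=0$ and there is no envy. Thus $i\in T$, $z_i=\ell$, and $u_i(C_j)>1$.

The final allocation yields a filling of $L^\circ$ from $C^\circ$. Indeed, the slots pending after phase $\ell$ are eventually filled in accordance with their restrictions. Every other slot of $L^\circ$ belongs to an agent outside $H$ who remains active after phase $\ell$. Such an agent keeps her indivisible goods and reaches utility at least $\ell$, so her final bundle can fill her slots.

If $j\in H$, then this filling does not use $C_j$. Since $u_i(C_j)>1$, agent $i$ is extendable. If $j\notin H$, then we can choose the filling so that $(j,\ell)$ contains only goods that $i$ desires. Then rule (c) applies to $i$ and $j$. Both conclusions contradict the end of Step 2.

Envy thus occurs only in Case 2, and the allocation is EFXM. ∎

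## 5 Discussion

Our results also apply to heterogeneous cakes. Suppose that agent $i$ has density 1 on a finite union $W_i$ of intervals and density 0 elsewhere, and that the sets $W_i$ cover the cake. Cutting at all endpoints turns the cake into currencies. Their types form a chain whenever the sets $W_i$ do. Identifying pieces of length zero with the empty piece, we obtain the following from Theorems 2 and 3.

**Corollary 3.** *Consider binary indivisible goods and a cake as above. If some agent desires the whole cake, then an EFXM and PO allocation exists, and it can be found in polynomial time when the endpoints are given as rationals. If the sets $W_i$ are totally ordered by inclusion, then every MNW allocation is EFXM.*

The necessity statements in this paper concern domains, in which the sizes of currencies are free. An individual instance may enjoy a guarantee even when its types violate the corresponding condition. For the existence of EFXM and PO allocations, Corollary 2 rules out a polynomial-time test for individual instances unless $\mathrm P=\mathrm{NP}$.

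Our algorithm exchanges one indivisible good for one unit of divisible goods, and so relies on all indivisible goods having the same size. We leave open whether one agent who desires all the divisible goods still guarantees an EFM and PO allocation when the indivisible goods have arbitrary sizes.

## Appendix A. Proof of Theorem 1

We first dispose of the divisible goods that everyone desires, using the water-filling procedure of [14, 18].

**Lemma 7.** *If an instance has a least majorized allocation, then it still has one after divisible goods of type $N$ are added.*

*Proof.* Let $w$ be the added amount. If distributing it turns a utility vector $z$ into $z'$, then $G_{z'}(t)\ge\max\{G_z(t)-w,0\}$ for all $t$. Equality holds for all $t$ when $z'_i=\max\{z_i,\lambda\}$, where $G_z(\lambda)=w$. Applying this distribution to a least majorized allocation therefore minimizes $G_{z'}(t)$ for every $t$. ∎

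We also use the following structural result. Agents who desire no good play no role and are omitted when we apply it.

**Lemma 8** (Kawase et al. [12]; see [18, Lemma 2]). *For an instance without currencies, there are a partition $N^1,\dots,N^q$ of the agents, a partition $E^1,\dots,E^q$ of the goods, and integers $\beta_1>\dots>\beta_q$ with the following property. For every symmetric strictly convex $\Phi$ and every $p$, each $\Phi$-fair allocation gives all of $E^p$ to $N^p$ and satisfies $\beta_p-1\le z_i\le\beta_p$ for $i\in N^p$.*

*Proof of Theorem 1.* A PO allocation that minimizes $\sum_i\varphi(z_i)$ for all strictly convex $\varphi$ is least majorized. To see this, approximate a convex $\varphi(x)$ by $\varphi(x)+\varepsilon x^2$.

**1 ⇔ 2.** Under statement 1, the preceding observation shows that a leximin allocation is least majorized. Under statement 2, the utility vectors of all balanced allocations are permutations of each other. By Lemma 1 and symmetry, each criterion then selects exactly the balanced allocations.

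**3 ⇒ 2.** By Lemma 7, we may assume that no divisible good has type $N$.

*Case (a).* Each divisible good is desired by only one agent, so the divisible goods shift all utility vectors of PO allocations by a fixed vector. The required exchange argument is known (compare [3, 19]), and we include it for completeness.

Let $z$ minimize $\sum_i z_i^2$ over PO allocations, and let $z'$ come from any PO allocation. For each indivisible good that changes hands, draw an arc from its holder in the first allocation to its holder in the second. Decompose the arcs into cycles and paths, where each path leads from an agent $a$ with $z_a>z'_a$ to an agent $b$ with $z_b<z'_b$. Shifting goods along one such path cannot reduce $\sum_i z_i^2$, so $z_a\le z_b+1$. For every convex $\varphi$,
$$\sum_i\bigl(\varphi(z'_i)-\varphi(z_i)\bigr)\ge\sum_{\text{paths }a\to b}\Bigl(\bigl[\varphi(z_b+1)-\varphi(z_b)\bigr]-\bigl[\varphi(z_a)-\varphi(z_a-1)\bigr]\Bigr)\ge0.$$

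*Case (b).* No currency remains, so Lemma 8 applies. Take a $\Phi$-fair allocation and a $\Phi'$-fair allocation. Restrict their utility vectors to a class $N^p$, and subtract $\beta_p-1$ from each entry. The two resulting vectors lie in $[0,1]^{N^p}$ and have the same integer sum. We claim that they are comparable under $\preceq$.

Suppose first that the proper types are disjoint pairs. An agent with a nonintegral utility shares a unit good with her partner. By (B1), the two have equal utilities, and together they hold only whole goods. Hence all entries lie in $\{0,\frac12,1\}$, and such vectors with equal sums are comparable.

Suppose next that $n\le3$. By (B1), the agents with any given utility together hold only whole goods, so their total utility is an integer. If the sum of the entries is 1, the positive entries are therefore $(1)$, $(\frac12,\frac12)$, or $(\frac13,\frac13,\frac13)$, and the vectors are comparable. If the sum is $|N^p|-1$, the same argument applies after replacing each entry $x$ by $1-x$. In the remaining cases the vector is unique. This proves the claim.

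If one restriction were strictly majorized by the other, we could copy its allocation of $E^p$ into the other allocation, contradicting Lemma 1. Thus all $\Phi$-fair allocations, for all $\Phi$, have the same utility vector up to permutation. By the opening observation, they are least majorized.

**2 ⇒ 3.** Suppose that both (a) and (b) fail. Then $\mathcal S\cup\mathcal F$ contains a proper type, and one of the three cases below applies. In each case we add an indivisible good $g$ of type $\{i,j\}$ and pad the instance.

Once the holder of $g$ is fixed, (B1) determines the utility vector of a PO allocation, because it is the optimality condition for minimizing $\sum_a z_a^2$. We list the two resulting vectors, first with $g$ given to $j$ and then with $g$ given to $i$.

*Case 1: some $F\in\mathcal F$ is proper.* Choose distinct $i,i'\in F$ and $j\notin F$. Take a currency of type $F$ and size $5/2$, and an indivisible good of type $\{j\}$. The vectors $(z_i,z_{i'},z_j)$ are
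$$(\tfrac54,\tfrac54,2)\quad\text{and}\quad(\tfrac74,\tfrac74,1).$$

*Case 2: some $S\in\mathcal S$ is proper and $\mathcal F$ contains a singleton $\{a\}$.* Take two unit goods of type $S$.

If $a\in S$, choose $i=a$, another $i'\in S$, and $j\notin S$. Add a currency of type $\{i\}$ and size $1/2$, and an indivisible good of type $\{j\}$. The vectors are as in Case 1.

If $a\notin S$, choose $j=a$ and distinct $i,i'\in S$. Add a currency of type $\{j\}$ and size $3/4$. The vectors are
$$(1,1,\tfrac74)\quad\text{and}\quad(\tfrac32,\tfrac32,\tfrac34).$$

*Case 3: $n\ge4$ and the proper types in $\mathcal S$ are not pairwise disjoint pairs.* If some proper $S\in\mathcal S$ has three distinct members $i,i',i''$, choose $j\notin S$ and take four unit goods of type $S$. Otherwise, $\mathcal S$ contains distinct pairs $\{i,i'\}$ and $\{i,i''\}$. Then choose a fourth agent $j$ and take two unit goods of each of these types. In either case, add an indivisible good of type $\{j\}$. The vectors $(z_i,z_{i'},z_{i''},z_j)$ are
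$$(\tfrac43,\tfrac43,\tfrac43,2)\quad\text{and}\quad(\tfrac53,\tfrac53,\tfrac53,1).$$

In every case, the first vector has both the larger minimum and the larger maximum, so the two are incomparable. Padding adds the same function to both $G_z$'s and thus preserves incomparability. A least majorized allocation would be balanced, and hence would have one of these two vectors. Therefore none exists. ∎
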